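\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\NW}{\mathcal{N}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\problemhead}[1]{\par\noindent\hrulefill\par\smallskip\noindent\textsc{#1}\par\smallskip}
\newcommand{\entry}[1]{\par\noindent\textsc{#1:} }

\begin{document}

\title{Connectivity Problems Have No Extended Formulations that are Single-Exponential in Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that the traveling salesman polytope of a graph with $n$ vertices and
treewidth $\tau$ can have extension complexity $\tau^{\Omega(\tau)}n$, although
the problem is solvable in time $2^{\Oh(\tau)}n^{\Oh(1)}$. The bound is
unconditional and matches the known upper bound. It also holds for Steiner
trees, feedback vertex sets, connected dominating sets and connected vertex
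covers. The proof shows in addition that deciding whether two perfect matchings
of $K_{r,r}$ form a Hamiltonian cycle has nondeterministic communication
complexity $\Theta(r\log r)$, improving the $\Omega(r\log\log r)$ bound of Raz
and Spieker.
\end{abstract}

\section{Introduction}

Dynamic programming over a tree decomposition yields both algorithms and linear
programs. Kolman and Kouteck\'y~\cite{KK} gave a compact extended formulation
for constraint satisfaction problems (CSP) of bounded treewidth. They observed
that for \textsc{Coloring}, \textsc{Max Cut}, \textsc{Vertex Cover} and other
problems, its size agrees with the running time that is optimal under the
Strong Exponential Time Hypothesis. They asked for the best possible bounds on
the extension complexity of specific graph problems on graphs of bounded
treewidth.

Problems with a connectivity requirement are the natural test of this
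agreement. On graphs of treewidth $\tau$, their dynamic programs keep track of
partitions of a bag and have $\tau^{\Theta(\tau)}$ states. Algebraic techniques
reduce the running time to $2^{\Oh(\tau)}n^{\Oh(1)}$~\cite{CNPPRW,BCKN}. In this
work we show that linear programs admit no such improvement. Up to the constant
in the exponent, the formulation that lists all partitions is optimal.

\subsection{Notation and Terminology}

An {\em extended formulation} of a polytope $P$ is a system of linear equations
and inequalities whose solution set is mapped onto $P$ by an affine map. The
{\em extension complexity} $\xc(P)$ is the least number of inequalities in such
a system. It does not increase when we pass to a face or to an affine image.
The polytope $TSP(G)$ is the convex hull of the incidence vectors of the edge
sets of Hamiltonian cycles in a graph $G$.

For treewidth and pathwidth we refer to~\cite{book}; the former never exceeds
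the latter. We write $[k]=\{1,\dots,k\}$, and $S_k$ is the group of permutations
of $[k]$, composed from right to left. A permutation is {\em cyclic} if it has
exactly one orbit.

\subsection{Related Work}

\paragraph{Upper bounds.}
A CSP instance with $n$ variables, domains of size $D$ and treewidth $\tau$ has
an extended formulation of size $D^{\Oh(\tau)}n$~\cite{KK}. Formulations of
size $f(\tau)n$ exist for all problems definable in monadic second-order
logic~\cite{KKT}. For the five problems in this paper, the bound
$\tau^{\Oh(\tau)}n$ is folklore. One takes the textbook dynamic
program~\cite[Chapter~7]{book} and applies the construction of Martin, Rardin
and Campbell~\cite{MRC}. Equivalently, one views the runs of the program as the
solutions of a CSP of treewidth two, with one variable for each node of the
decomposition, and applies~\cite{KK}.

\paragraph{Algorithms.}
Conditionally optimal running times are known for many problems with local
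constraints~\cite{LMS,EFMR,GMOPRZ}. The Cut\&Count technique of Cygan et
al.~\cite{CN​PPRW} solves the unweighted versions of our five problems in
randomized time $2^{\Oh(\tau)}n^{\Oh(1)}$. The rank-based approach of Bodlaender
et al.~\cite{BCKN} is deterministic, and it achieves this time for the
traveling salesman and Steiner tree problems with arbitrary weights.

\paragraph{Lower bounds.}
Following Yannakakis~\cite{Yan} and Fiorini et al.~\cite{FMPTW},
Rothvo\ss~\cite{Roth} proved that $\xc(TSP(K_n))=2^{\Omega(n)}$. This gives a
lower bound of $2^{\Omega(\tau)}$, and we know of no better one for any of our
five problems. The bounds of Aboulker et al.~\cite{AFHMS} for correlation
polytopes and of Faenza et al.~\cite{FMP} for general $0/1$ sets are also
single-exponential in the treewidth.

\paragraph{Other related results.}
Let $M_r$ be the $0/1$ matrix that records which pairs of perfect matchings of
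$K_{r,r}$ form a Hamiltonian cycle. Raz and Spieker~\cite{RS} showed that $M_r$
has rank $2^{\Oh(r)}$, but that $2^{\Omega(r\log\log r)}$ all-one rectangles are
needed to cover its ones. The work closest to ours is by Kluk and
Nederlof~\cite{KN}. Using the Raz--Spieker bound, they showed that $(\min,+)$
circuits for the traveling salesman problem need $2^{\Omega(\tau\log\log\tau)}$
gates on certain graphs with pathwidth $\tau$ and $\tau^{\Oh(1)}$ vertices.
Such circuits model pure dynamic programming and correspond to a restricted
kind of extended formulation~\cite{MRC,HY}. Our bound has the optimal exponent
and applies to all extended formulations, but it uses larger graphs.

\subsection{New Results}

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that for every sufficiently large $\tau$ and
every $n\ge 2^{C\tau}$, some graph $G$ with at most $n$ vertices and pathwidth
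at most $\tau$ satisfies
\[
\xc(TSP(G))\ \ge\ \tau^{c\tau}\,n .
\]
\end{theorem}

Taking $n=\lceil 2^{C\tau}\rceil$ rules out formulations of size
$2^{o(\tau\log\tau)}n^{\Oh(1)}$. In particular, on graphs of pathwidth
$\Oh(\log n)$ the traveling salesman problem is solvable in polynomial time,
while its polytope can have extension complexity $n^{\Omega(\log\log n)}$.

\begin{theorem}\label{thm:other}
Theorem~\ref{thm:main} also holds for the polytopes of \textsc{Steiner Tree},
\textsc{Feedback Vertex Set}, \textsc{Connected Dominating Set} and
\textsc{Connected Vertex Cover}.
\end{theorem}

\begin{theorem}\label{thm:cc}
Covering the ones of $M_r$ requires $2^{\Omega(r\log r)}$ all-one rectangles.
Thus the nondeterministic communication complexity of $M_r$ is
$\Theta(r\log r)$.
\end{theorem}

The main obstacle is the low rank of $M_r$. It implies that connectivity across
a separator of size $\Oh(k)$ cannot test whether two strings of $k\log k$ bits
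are equal. We use commutators to build a weaker test, which accepts equal
strings and rejects strings that differ in one particular pattern. We then show
that this pattern cannot be avoided in any large set of strings.

\section{Network Polytope}

\subsection{Networks}

All five lower bounds are derived from one auxiliary polytope. A {\em network}
$\NW$ consists of a finite set of {\em ports} and a sequence of {\em boxes}.
Each box $B$ has
\begin{itemize}
\item nonempty sets of ports $\In(B)$ and $\Out(B)$, and
\item a list of {\em options}, each of which is a bijection $\In(B)\to\Out(B)$
that maps no port to itself.
\end{itemize}
The sets $\In(B)$ partition the ports, and so do the sets $\Out(B)$. A {\em
selection} chooses one option in every box and thereby defines a permutation of
the ports. It is {\em valid} if this permutation is cyclic. We identify a
selection with its $0/1$ vector, which has a coordinate for each option of each
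box. The polytope $P(\NW)$ is the convex hull of the valid selections.

A port is {\em alive} at $B$ if it occurs in some box up to and including $B$,
and in some box from $B$ on. The {\em width} of $\NW$ is the largest number of
ports alive at one box. The {\em size} of $\NW$ is the sum over all boxes of
$|\In(B)|$ times the number of options of $B$.

Throughout this section, $m$ is a sufficiently large multiple of $3$, and
\[
\ell=2m/3,\qquad k=16^m,\qquad \Sigma=S_k\times S_k .
\]

\subsection{A Weak Equality Test}

Two elements $u=(\sigma_1,\sigma_2)$ and $v=(\pi_1,\pi_2)$ of $\Sigma$ {\em
clash} if there is exactly one $a\in[k]$ such that both
$\sigma_1(a)\ne\pi_1(a)$ and $\sigma_2(a)\ne\pi_2(a)$. This relation is
symmetric. Let $\Sigma^+=\Sigma\cup\{\bot\}$, where $\bot$ is a new symbol.

\begin{lemma}\label{lem:test}
There are maps $\alpha,\beta:\Sigma^+\to S_{8k}$ such that $\beta(v)\alpha(u)$
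is
\begin{enumerate}
\item cyclic if $u=v$,
\item not cyclic if $u$ and $v$ clash,
\item not cyclic if exactly one of $u,v$ is $\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u,v\in\Sigma$ as above, let $g_s=\pi_s^{-1}\sigma_s$ for $s=1,2$, and let
\begin{equation}\label{eq:comm}
h=g_1g_2g_1^{-1}g_2^{-1}
 =\pi_1^{-1}\cdot\sigma_1\cdot\pi_2^{-1}\cdot(\sigma_2\sigma_1^{-1})
  \cdot\pi_1\cdot\sigma_2^{-1}\cdot\pi_2 .
\end{equation}
Let $\hat h\in S_{2k}$ act as $h$ on the first half of $[2k]$ and as $h^{-1}$ on
the second half. Let $\zeta$ be the cycle $(1\ 2\ \cdots\ 2k)$. If $u=v$, then
$\zeta\hat h=\zeta$ is cyclic.

Suppose that $u$ and $v$ clash. Then exactly one point $a$ is moved by both
$g_1$ and $g_2$. It is a classical fact, used by Bochert~\cite{Boc}, that $h$ is
then a $3$-cycle. Indeed, $g_1$ agrees with the transposition
$\theta=(a\ \,g_1(a))$ on all points moved by $g_2$. Hence
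$g_1g_2g_1^{-1}=\theta g_2\theta$, and
\[
h=\theta\cdot g_2\theta g_2^{-1}=(a\ \,g_1(a))\,(g_2(a)\ \,g_1(a)),
\]
where $a$, $g_1(a)$ and $g_2(a)$ are distinct. Write these three points as
$b_1<b_2<b_3$. One of $h$ and $h^{-1}$ maps $b_2$ to $b_1$. In the corresponding
half of $[2k]$, the copy of $\{b_1+1,\dots,b_2\}$ is an orbit of $\zeta\hat h$.
So $\zeta\hat h$ is not cyclic.

Exchanging the indices $1$ and $2$ in~(\ref{eq:comm}) gives $h^{-1}$. Therefore
\[
\zeta\hat h=B_4A_4B_3A_3B_2A_2B_1A_1,
\]
where $A_1$ is the identity, $\zeta$ is absorbed into $B_4$, each $A_j\in
S_{2k}$ depends only on $u$, and each $B_j\in S_{2k}$ depends only on $v$.
Identify $[8k]$ with $\mathbb{Z}_4\times[2k]$ and put
\[
\alpha(u):(j,p)\mapsto(j,A_j(p)),\qquad \beta(v):(j,p)\mapsto(j+1,B_j(p)).
\]
Every orbit of $\beta(v)\alpha(u)$ meets the layer $j=1$, and the fourth power
of this permutation acts on that layer as $\zeta\hat h$. This proves the first
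two statements for $u,v\in\Sigma$.

By~(\ref{eq:comm}), the signs of the $A_j$ multiply to $1$, so $\alpha(u)$ is
even for every $u\in\Sigma$. Cyclic permutations of $[8k]$ are odd, so
$\beta(u)$ is odd for every $u\in\Sigma$. Let $\alpha(\bot)$ be cyclic and let
$\beta(\bot)$ be the identity. Then $\beta(\bot)\alpha(\bot)$ is cyclic, and the
products in the third statement are even.
\qed
\end{proof}

\subsection{A Coloring Bound}

We refer to the indices $i\in[m]$ as {\em registers}. Two words
$x,y\in\Sigma^m$ are {\em opposed} if $x_i$ and $y_i$ clash for exactly $\ell$
registers $i$, and $x_i=y_i$ for all other registers. The core of the paper is
the next lemma.

\begin{lemma}\label{lem:color}
Every coloring of $\Sigma^m$ in which opposed words have different colors uses
at least $k^{mk/50}$ colors.
\end{lemma}

We need a preparatory statement, in the spirit of the work of Frankl and
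F\"uredi on forbidding one intersection size~\cite{FF}. Suppose that every
$\ell$-element set $I\subseteq[m]$ has a designated {\em leader}
$\lambda(I)\in I$. A {\em chain} is a sequence of distinct registers
$i_1,\dots,i_d$ for which there are $\ell$-sets $I_1,\dots,I_d$ with
\[
\lambda(I_j)=i_j\quad\mbox{and}\quad \{i_j,\dots,i_d\}\subseteq I_j
\qquad\mbox{for all } j\in[d].
\]
Every subsequence of a chain is a chain.

\begin{lemma}\label{lem:chain}
For every choice of leaders there is a chain of length $m/3$.
\end{lemma}

\begin{proof}
Let $T$ be the set of registers of a longest chain, and suppose that $|T|<m/3$.
Call a set $S$ {\em stuck} if no $\ell$-set $I\supseteq S$ has
$\lambda(I)\in S$. A union of stuck sets is stuck, and no $\ell$-set is stuck.

Take $e\notin T$ and start with $S=T\cup\{e\}$. While $S$ is not stuck, choose an
$\ell$-set $I\supseteq S$ with $\lambda(I)\in S$ and delete $\lambda(I)$ from
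$S$. The register $e$ is never deleted. Otherwise, the registers deleted up to
and including $e$, followed by the rest of $T$ in its original order, would form
a longer chain. So there is a stuck set $S_e$ with
$e\in S_e\subseteq T\cup\{e\}$.

Let $T'=T\cap\bigcup_{e\notin T}S_e$. Choose $E_0\subseteq[m]\setminus T$ with
$|E_0|\le|T'|$ such that the sets $S_e$, $e\in E_0$, cover $T'$. Whenever
$E_0\subseteq E\subseteq[m]\setminus T$, the set
$\bigcup_{e\in E}S_e=T'\cup E$ is stuck. The sizes of these sets form an
interval of integers. Its lower end is at most $2|T|<\ell$ and its upper end is
at least $m-|T|>\ell$. Thus some $\ell$-set is stuck, a contradiction.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:color}]
Fix a set $X\subseteq\Sigma^m$ with no two opposed words. We bound $|X|$ by
giving each member a short description in which predictable symbols are
omitted, as in the coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}.

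View a word as a string of $2mk$ symbols from $[k]$. If
$x_i=(\sigma_1,\sigma_2)$, the symbol of $x$ at {\em position} $(i,b,s)$ is
$\sigma_s(b)$. The two positions $(i,b,1)$ and $(i,b,2)$ form the {\em cell}
$(i,b)$. A {\em transversal} is a set $R$ containing exactly one position of
every cell.

\paragraph{Guesses.}
Let $I\subseteq[m]$ be an $\ell$-set, $R$ a transversal, and
$a=(a_i)_{i\in I}\in[k]^I$. The $2\ell$ positions of the cells $(i,a_i)$,
$i\in I$, are {\em special}. The {\em window} of $(I,R,a)$ consists of the
special positions and the positions of $R$ in the registers of $I$. For
$x\in X$, the {\em guess} for $(I,R,a)$ is the lexicographically first word of
$X$ that agrees with $x$ outside the window. It depends only on the symbols of
$x$ outside the window.

The guess agrees with $x$ in at least one special position. Otherwise, in each
register $i\in I$ the two words would differ in both positions of the cell
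$(i,a_i)$, and in at most one position of every other cell. They agree in all
registers outside $I$, so they would be opposed.

\paragraph{Lists.}
Fix $x\in X$, $I$ and $R$, and let $e=(i,b,s)$ be a position with $i\in I$. The
{\em past} of $e$ consists of all cells of the registers in $I\setminus\{i\}$,
together with the cells $(i,b')$ for $b'<b$. Choose $(R',a)$ uniformly at random
subject to two conditions: $a_i=b$, and $R'$ agrees with $R$ on the past of $e$.
The {\em list} of $e$ is the set of symbols that the guess for $(I,R',a)$ has at
$e$ with probability at least $4^{-m}$. The position $e$ is {\em predictable}
for $(I,R)$ if its list contains the symbol of $x$ at $e$. The list has three
properties.
\begin{itemize}
\item[(a)] It has at most $4^m=\sqrt k$ elements.
\item[(b)] It depends on $R$ only through the past of $e$.
\item[(c)] It can be computed without knowing the symbols of $x$ at $e$ and at
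the positions of $R$ in the past of $e$.
\end{itemize}
Property (c) holds because these positions lie in every window used in the
definition.

\paragraph{Choosing a transversal.}
We claim that every $x\in X$ has a transversal $R$ with the following property.
\begin{itemize}
\item[$(*)$] Every $\ell$-set $I$ contains a register in which at least $k/8$
positions of $R$ are predictable for $(I,R)$.
\end{itemize}

Fix $x$ and $I$, and choose $R$ and $a$ uniformly and independently. For
$i\in I$ and $s\in\{1,2\}$, consider the event that $(i,a_i,s)$ is not
predictable but the guess for $(I,R,a)$ is correct there. Its probability is at
most $4^{-m}$. To see this, condition on $a_i$ and on $R$ in the past of that
position, and use (b) and the definition of the list. The guess is always
correct in some special position, so
\[
\Pr[\mbox{no special position is predictable}]\ \le\ 2\ell\cdot4^{-m}.
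\]
Call a cell {\em open} if at least one of its positions is predictable. Let
$\mathcal E_I$ be the event that every register of $I$ has fewer than $k/2$ open
cells. This event depends only on $R$. Given any such $R$, with probability at
least $2^{-\ell}$ none of the cells $(i,a_i)$ is open. Hence
\[
\Pr[\mathcal E_I]\ \le\ 2\ell\cdot 2^{\ell}\cdot4^{-m}.
\]

For $i\in I$, let $\mathcal E_{I,i}$ be the event that register $i$ has at least
$k/2$ open cells, but fewer than $k/8$ predictable positions of $R$. Reveal $R$
first on the registers of $I\setminus\{i\}$, and then on the cells
$(i,1),\dots,(i,k)$ in this order. By (b), the predictable positions of $(i,b)$
are determined before $R$ is revealed on that cell. Thus, in each open cell, $R$
takes a predictable position with conditional probability at least $1/2$.
Comparing the first $k/2$ open cells with fair coin tosses and using
Hoeffding's inequality, we obtain
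\[
\Pr[\mathcal E_{I,i}]\ \le\ \Pr[\mathrm{Bin}(k/2,1/2)<k/8]\ \le\ \exp(-k/16).
\]
There are at most $2^m$ sets $I$. The total probability of all the events
$\mathcal E_I$ and $\mathcal E_{I,i}$ is therefore at most
\[
2\ell\cdot2^{-m/3}+m2^m\exp(-k/16)\ <\ 1 .
\]
A transversal that avoids all of them satisfies $(*)$.

\paragraph{Encoding.}
Given $x\in X$, fix a transversal $R$ satisfying $(*)$, and let $\lambda(I)$ be
a register provided by $(*)$. Lemma~\ref{lem:chain} gives a chain
$i_1,\dots,i_{m/3}$ with sets $I_1,\dots,I_{m/3}$. In each register $i_j$, choose
$k/8$ positions of $R$ that are predictable for $(I_j,R)$. Let $F$ be the set of
all chosen positions, so $|F|=mk/24$. The description of $x$ consists of
\begin{itemize}
\item the transversal $R$, its subset $F$, and the pairs $(i_j,I_j)$,
\item the symbols of $x$ outside $F$,
\item for each position in $F$, the index of its symbol in its list.
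\end{itemize}

To recover $x$, process the registers $i_1,i_2,\dots$ in this order. Within a
register, process the positions of $F$ in decreasing order of their cells. When
we reach $e=(i_j,b,s)$, every other unknown position belongs to $R$. It lies
either in a cell $(i_j,b')$ with $b'<b$, or in a later register of the chain,
which belongs to $I_j\setminus\{i_j\}$. In both cases it lies in the past of $e$
with respect to $I_j$. By (c) we can compute the list of $e$, and the recorded
index gives the symbol.

Using (a), we conclude that
\[
|X|\ \le\ 2^{mk}\cdot2^{mk}\cdot(m2^m)^m\cdot k^{2mk-|F|}\cdot k^{|F|/2}
\ \le\ 8^{mk}\,k^{2mk-mk/48}.
\]
On the other hand, $|\Sigma^m|=(k!)^{2m}\ge(k/3)^{2mk}$. So at least
$k^{mk/48}/72^{mk}$ colors are needed, which is at least $k^{mk/50}$ for large
$m$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first construct networks whose extended formulations yield colorings as in
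Lemma~\ref{lem:color}. The valid inequalities we use come from squares of linear
forms, as in~\cite{FMPTW}. The last step is the rectangle covering argument of
Yannakakis~\cite{Yan}.

\begin{lemma}\label{lem:network}
For every integer $t\ge1$ there is a network $\NW$ of width $\Oh(mk)$ and size
$t\cdot2^{\Oh(mk)}$ such that $\xc(P(\NW))\ge t\cdot k^{mk/50}$.
\end{lemma}

\begin{proof}
The sequence of boxes consists of $t$ consecutive {\em segments}. Each segment
has one box for every pair $\{i,j\}$ of distinct registers. The options of this
box are indexed by the assignments of values from $\Sigma^+$ to $i$ and $j$.

\paragraph{Wires.}
For each segment and each register $i$, list the boxes of the segment that
involve $i$, and join every two consecutive ones by a {\em wire}. A wire $w$ has
the ports $(w,0,p)$ and $(w,1,p)$ for $p\in[8k]$. An option of the earlier box
that gives $i$ the value $u$, and an option of the later box that gives $i$ the
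value $v$, act on these ports by
\[
(w,0,p)\mapsto(w,1,\alpha(u)(p))\qquad\mbox{and}\qquad
(w,1,p)\mapsto(w,0,\beta(v)(p)),
\]
respectively. The ports of $w$ form one orbit if and only if
$\beta(v)\alpha(u)$ is cyclic. In that case we say that $w$ {\em accepts}.

Now splice the wires together. Number them cyclically, segment by segment, and
in every option replace the image $(w,0,1)$ by $(w+1,0,1)$. This merges the
orbits of the ports $(w,0,1)$ into one and leaves all other orbits unchanged.
Hence a selection of the resulting network $\NW$ is valid if and only if every
wire accepts.

The ports alive at a box belong to at most $m+2$ wires, apart from at most
$m^2+2$ ports of the form $(w,0,1)$. So the width is $\Oh(mk)$. A box has
$\Oh(k)$ ports and $((k!)^2+1)^2$ options. Since $\log_2k=4m$, the size is
$t\cdot2^{\Oh(mk)}$.

\paragraph{Valid inequalities.}
The function $(z_1+\dots+z_m-\ell)^2$ on $\{0,1\}^m$ has degree two, so we can
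write
\[
(z_1+\dots+z_m-\ell)^2=\sum_{i<j}f_{ij}(z_i,z_j).
\]
Fix a number $K>\sum_{i<j}\max|f_{ij}|$. For $y\in\Sigma^m$ and $i\in[m]$,
define a partial function $\chi_i$ on $\Sigma^+$ by
\[
\chi_i(u)=\begin{cases}
0&\mbox{if $u=y_i$, or if $u=\bot$ and $i>\ell$,}\\
1&\mbox{if $u$ clashes with $y_i$, or if $u=\bot$ and $i\le\ell$.}
\end{cases}
\]
For a segment $\gamma\in[t]$, we define a linear function $c_{\gamma,y}$ by
giving each option a cost. Options outside the segment $\gamma$ cost $0$. In the
box $\{i,j\}$ of $\gamma$, where $i<j$, the option $(u,v)$ costs
$f_{ij}(\chi_i(u),\chi_j(v))$ if both arguments are defined, and $K$ otherwise.

We claim that $c_{\gamma,y}\ge0$ on $P(\NW)$. Consider a valid selection. If
some $\chi_i$ is undefined on a value that the selection gives to $i$ in
$\gamma$, the total cost is positive by the choice of $K$. Otherwise, consider
the two values at the ends of a wire of register $i$ in $\gamma$. The wire
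accepts, so Lemma~\ref{lem:test} applies. If one value is $\bot$, so is the
other. If one value is $y_i$, the other is not $\bot$ and does not clash with
$y_i$, so it is $y_i$ as well. In the remaining case both values clash with
$y_i$. Thus $\chi_i$ takes the same value $z_i$ in all boxes of $\gamma$ that
involve $i$, and the total cost is $(z_1+\dots+z_m-\ell)^2\ge0$.

For $x\in\Sigma^m$, let $q_{\gamma,x}$ be the selection that gives each register
$i$ the value $x_i$ throughout the segment $\gamma$, and the value $\bot$ in all
other segments. It is valid by Lemma~\ref{lem:test}, and
\begin{align}
c_{\gamma,y}(q_{\gamma,y})&=\ell^2>0, \label{eq:pos}\\
c_{\gamma,y}(q_{\gamma',x})&=0\quad
\mbox{if $\gamma'\ne\gamma$, or if $x$ and $y$ are opposed.}\label{eq:zero}
\end{align}
The function $c_{\gamma,y}$ also vanishes on the valid selection that uses only
$\bot$.

\paragraph{From a formulation to a coloring.}
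Take any extended formulation of $P(\NW)$, and fix a preimage $\hat
q_{\gamma,x}$ of each $q_{\gamma,x}$. The solutions whose image satisfies
$c_{\gamma,y}=0$ form a nonempty face $\Phi_{\gamma,y}$. By~(\ref{eq:pos}), this
face does not contain $\hat q_{\gamma,y}$. Hence some inequality of the
formulation is tight on all of $\Phi_{\gamma,y}$ and strict at $\hat
q_{\gamma,y}$. Color the pair $(\gamma,y)$ with one such inequality.

If $(\gamma',x)$ has the same color as $(\gamma,y)$, this inequality is strict
at $\hat q_{\gamma',x}$, so $\hat q_{\gamma',x}\notin\Phi_{\gamma,y}$.
By~(\ref{eq:zero}), $\gamma'=\gamma$ and the words $x,y$ are not opposed.
Different segments therefore use disjoint sets of colors, and each segment uses
at least $k^{mk/50}$ colors by Lemma~\ref{lem:color}.
\qed
\end{proof}

It remains to turn a network into a graph. We use the standard exclusive-or
gadget for Hamiltonian cycles.

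\begin{lemma}\label{lem:tsp}
For every network $\NW$ of width $W$ and size $L$, there is a graph $G$ with
$\Oh(L)$ vertices and pathwidth $\Oh(W)$ such that $P(\NW)$ is a projection of
$TSP(G)$.
\end{lemma}

\begin{proof}
We first build a digraph whose vertex set contains the ports. Consider a box
with inputs $p_1,\dots,p_d$ and options $\pi_1,\dots,\pi_N$. Add vertices
$s_0,\dots,s_N$. For each $j\in[N]$ and $a\in[d]$, add a {\em triple} of vertices
$e_{ja},f_{ja},g_{ja}$, with arcs in both directions between $e_{ja}$ and
$f_{ja}$ and between $f_{ja}$ and $g_{ja}$. Put $p'_1=s_N$, and $p'_a=p_a$ for
$a>1$. Add the arc $p_1\to s_0$ and, for all $j$ and $a$, the arcs
\begin{gather*}
p'_a\to e_{ja},\qquad g_{ja}\to\pi_j(p_a),\\
s_{j-1}\to s_j,\qquad s_{j-1}\to g_{j1},\qquad
e_{ja}\to g_{j,a+1}\ \ (a<d),\qquad e_{jd}\to s_j .
\end{gather*}

A Hamiltonian cycle traverses each triple either {\em forward}, as
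$e_{ja},f_{ja},g_{ja}$, or {\em backward}. A forward triple is entered from
$p'_a$ and left to $\pi_j(p_a)$. A backward triple is entered and left by arcs
from the second line, which forces the neighboring triples with the same $j$ to
be backward too. So all triples of one option have the same direction. Exactly
one arc leaves $s_N$ on the cycle, so exactly one option $j$ is forward.

It follows that the cycle goes from $p_1$ through $s_0,\dots,s_N$, visiting all
backward triples on the way, and then through a forward triple to $\pi_j(p_1)$.
From every other input $p_a$ it goes through a forward triple to $\pi_j(p_a)$.
For any choice of $j$, these paths cover each new vertex of the box exactly
once. Hence Hamiltonian cycles correspond bijectively to valid selections, and
the arc $s_N\to e_{j1}$ indicates the option $j$.

For a path decomposition, go through the boxes in order, and within a box
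through the pairs $(j,a)$ in lexicographic order. The bag for $(j,a)$ contains
the ports alive at the box, the vertices $s_{j-1},s_j,s_N$, the triple $(j,a)$,
and the triple $(j,a+1)$ if it exists. It has at most $W+9$ vertices.

Finally, replace every vertex $v$ by a path $v^-,v^0,v^+$, and every arc
$u\to v$ by the edge $u^+v^-$. The Hamiltonian cycles of the resulting graph $G$
correspond bijectively to those of the digraph, and the bags grow by a factor
of three.
\qed
\end{proof}

By Lemmas~\ref{lem:network} and~\ref{lem:tsp}, there is a constant $C_0$ such
that for every $t\ge1$, some graph $G$ has pathwidth at most $C_0mk$, has at
most $t\cdot2^{C_0mk}$ vertices, and satisfies
$\xc(TSP(G))\ge t\cdot k^{mk/50}$. Given a large $\tau$, take the largest
multiple $m$ of $3$ with $C_0m16^m\le\tau$. Then $mk=\Theta(\tau)$ and
$\log k=\Theta(\log\tau)$. For $n\ge2^{\tau}$, put
$t=\lfloor n/2^{\tau}\rfloor$. The graph has at most $n$ vertices, and
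\[
\xc(TSP(G))\ \ge\ 2^{-\tau-1}\,n\cdot k^{mk/50}\ =\ \tau^{\Omega(\tau)}\,n .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Applications}

\subsection{Proof of Theorem~\ref{thm:other}}

The polytope of each problem is the convex hull of the incidence vectors of its
solutions. Let $\NW$ be a network from Lemma~\ref{lem:network}, of width $W$ and
size $L$. For each problem we construct a graph with $\Oh(L)$ vertices and
pathwidth $W+\Oh(1)$, and a face of its polytope that projects onto $P(\NW)$.
The calculation at the end of Section~\ref{sec:proof} then applies unchanged.

The four constructions share an encoding of selections. For a box $B$ with
options $\pi_1,\dots,\pi_N$, take Boolean variables $s_0,\dots,s_N$,
$y_1,\dots,y_N$, and $v_{jp}$ for $j\in[N]$ and $p\in\In(B)$. The following sets
of literals are called {\em groups}:
\[
\{\bar s_0\},\quad\{s_N\},\quad\{s_{j-1},y_j,\bar s_j\},\quad
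\{v_{jp},\bar y_j\},\quad\mbox{and $\{z,\bar z\}$ for every variable $z$.}
\]
A set of literals is {\em exact} if it contains exactly one literal from each
group of each box. An exact set is the set of true literals of an assignment
with $s_0=0$, $s_N=1$, $s_j=s_{j-1}+y_j$ and $v_{jp}=y_j$. So exact sets
correspond bijectively to selections, and $y_j$ indicates the option $j$.

Let $H$ be the graph on all ports and literals in which each positive literal
$v_{jp}$ is adjacent to $p$ and $\pi_j(p)$. Call all other literals {\em
auxiliary}. Fix a port $\rho$, and obtain $H^+$ from $H$ by joining $\rho$ to
all auxiliary literals. If $U$ consists of the ports and an exact set, then
$H[U]$ consists of isolated vertices and one cycle for each orbit of the
selection. Therefore
\begin{equation}\label{eq:valid}
\mbox{the selection is valid}\iff H^+[U]\mbox{ is connected}
\iff H[U]-\rho\mbox{ is a forest.}
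\end{equation}

Both graphs have a path decomposition with one bag for each $B$, $j$ and $p$.
The bag contains $\rho$, the ports alive at $B$, and the eight literals of
$s_{j-1},s_j,y_j,v_{jp}$. Every group lies in a bag together with its negations.
Below we only add edges inside bags, and new vertices whose neighborhoods lie
inside bags. So the pathwidth remains $W+\Oh(1)$.

\problemhead{Feedback Vertex Set}
\entry{Solution} A set of vertices whose deletion leaves a forest.
\entry{Graph} Take $H$ and make every group a clique. For each new edge, add a
vertex adjacent to its two ends.
\entry{Face} Require that $\rho$ is deleted and that all other ports and all new
vertices are kept. On this face at most one literal of each group is kept. Pass
to the subface on which exactly one is kept.
\entry{Correctness} The kept literals form an exact set. The remaining graph is
$H[U]-\rho$ with some vertices of degree at most one added.
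By~(\ref{eq:valid}), it is a forest exactly for the valid selections.

\problemhead{Connected Dominating Set}
\entry{Solution} A dominating set that induces a connected subgraph.
\entry{Graph} Take $H^+$. For each group, add a {\em group vertex} adjacent to
its literals.
\entry{Face} Require that all ports and no group vertices are chosen. On this
face at least one literal of each group is chosen. Pass to the subface on which
exactly one is chosen.
\entry{Correctness} The chosen literals form an exact set. Every such set $U$ is
dominating, since each literal is adjacent to a port and each group contains a
chosen literal. Now apply~(\ref{eq:valid}).

\problemhead{Connected Vertex Cover}
\entry{Solution} A vertex cover that induces a connected subgraph.
\entry{Graph} Take $H^+$. For each group, make the negations of its literals a
clique.
\entry{Face} A vertex cover omits at most one vertex of each of these cliques.
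Require that it omits exactly one, and that it contains all ports.
\entry{Correctness} The conditions on the cliques say that the chosen literals
form an exact set. Every such set $U$ covers all edges. A new edge with both ends
in $U$ joins two auxiliary literals, which are already connected through $\rho$.
Now apply~(\ref{eq:valid}).

\problemhead{Steiner Tree}
\entry{Solution} The edge set of a tree that contains all terminals.
\entry{Graph} Take the graph used for \textsc{Connected Dominating Set}. The
terminals are the ports and the group vertices.
\entry{Face} Every solution contains a literal of each group. Its number of
edges is thus at least the number of terminals plus the number of variables
minus one. Require equality, and require that every group vertex has degree
one. On this face the tree contains exactly one literal of each variable. It
contains an auxiliary literal if and only if it uses the edge from that literal
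to $\rho$. So the presence of every literal is an affine function of the edge
vector. Pass to the subface on which each group has exactly one literal in the
tree.
\entry{Correctness} Deleting the group vertices leaves a spanning tree of
$H^+[U]$, so the selection is valid by~(\ref{eq:valid}). Conversely, for a valid
selection, take a spanning tree of $H^+[U]$ and attach the group vertices as
leaves.
\par\noindent\textbf{Comment:} The trees in this face have the minimum number of
edges. The face is therefore also a face of the dominant of the Steiner tree
polytope, and the lower bound holds for the dominant as well.
\par\noindent\hrulefill

\subsection{Proof of Theorem~\ref{thm:cc}}

Identify perfect matchings with permutations so that $M_r(\sigma,\pi)=1$ if and
only if $\pi\sigma$ is cyclic. First let $r=8k$, with $k=16^m$ as before, and
suppose that $N$ all-one rectangles cover the ones of $M_r$. Color each
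$u\in\Sigma$ with a rectangle containing $(\alpha(u),\beta(u))$. If $u$ and $v$
have the same color, then $\beta(v)\alpha(u)$ is cyclic, so $u$ and $v$ do not
clash. Coloring the words of $\Sigma^m$ register by register thus separates all
opposed words with $N^m$ colors. Lemma~\ref{lem:color} gives $N\ge k^{k/50}$.

For other values of $r$, note that $M_r$ is a submatrix of $M_{r+1}$: let
$\sigma$ and $\pi$ fix the point $r+1$, and multiply $\pi$ on the left by the
transposition of $1$ and $r+1$. Consecutive admissible values of $k$ differ by a
constant factor, so $N\ge2^{\Omega(r\log r)}$ for all large $r$. One rectangle
for each row gives the matching upper bound $r!$. \qed

\section{Open problems}

Our graphs have exponentially many vertices in terms of $\tau$. Does
Theorem~\ref{thm:main} hold already for $n=\tau^{\Oh(1)}$? Our argument also
applies only to linear programs. Do the five polytopes have semidefinite
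formulations of size $2^{\Oh(\tau)}n^{\Oh(1)}$?

\end{document}
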